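# HOW INCOMMENSURABLE CLOCKS REVEAL A BERNOULLI FLOW

Claude

*Autonomous unpublished manuscript*

A finite-valued stationary process runs in continuous time, but it is read only at a fixed discrete set of times. Suppose these times include infinitely many infinite arithmetic progressions with rationally independent frequencies. We give a scheme whose guesses converge almost surely, in the $\bar d$-metric, to any Bernoulli process. The condition is also necessary when the times come from clocks with a common origin, rationally independent periods and rationally independent frequencies, each read over one finite or infinite stretch. If the times themselves are rationally independent, no Borel function of the whole sample recovers even the one-dimensional distribution of every Bernoulli process. Thus the times $\sqrt n$ reveal the process almost surely, while the times $\sqrt m$, $m$ squarefree, do so only in probability.

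## 1. Statements of results.

**1.1. Introduction.** Ornstein and Weiss [13] showed that a Bernoulli process can be reconstructed in $\bar d$ from a single realization. In continuous time their observer sees the whole path $\{x_t:0\le t\le n\}$. An observer who takes readings sees only the values $x_s$ for $s$ in a discrete set $S$. We ask for which $S$ this is enough.

Since the process is continuous in probability, one might expect only the spacing of $S$ to matter. This is correct for convergence in probability. Almost sure convergence, however, depends on the arithmetic of $S$. Some sets of arbitrarily small density suffice, while some sets whose gaps tend to $0$ defeat every Borel method.

Later work on guessing schemes, such as [5], [12] and [16], concerns complete observations in discrete time. The theory of alias-free sampling ([8], [17]) concerns spectra and random observation times. Here the times are fixed, and a single scheme must work for all Bernoulli processes.

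**1.2. Processes and schedules.** Fix a finite alphabet $A=\{0,1,\dots,|A|-1\}$ with $|A|\ge2$. A *process* $X$ is given by $x_t=f(T_t\omega)$, where $T_t$ is a measurable measure-preserving flow and $f$ is a measurable $A$-valued function. No regularity of the paths is assumed. The function $\rho(t)=\Pr(x_0\ne x_t)$ is continuous, and we put $\rho^*(\delta)=\max_{|t|\le\delta}\rho(t)$.

The distance $\bar d(X,Y)$ is the infimum of $\Pr(x_0\neq y_0)$ over stationary couplings. If $C$ is a cylinder event involving $k$ times, its probabilities under $X$ and $Y$ differ by at most $k\,\bar d(X,Y)$.

We call $X$ a *B-process* if the flow can be taken to be Bernoulli, of finite or infinite entropy. Bernoulli flows are mixing, their factors and countable products are Bernoulli, and a Poisson process with independent marks defines one (see [11]).

A *schedule* is an infinite set $S\subset[0,\infty)$ with finitely many points in each bounded interval. The *sample* is $x|S\in A^S$. A *guessing scheme* is a sequence of process-valued functions $\Phi_n$ of $x|S\cap[0,n]$. We say that $S$

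* *reveals* if some scheme has $\bar d(\Phi_n,X)\to0$ almost surely for every B-process $X$;
* *determines* if for each cylinder $C$ there is a Borel function $F_C$ with $F_C(x|S)=\Pr(C)$ almost surely for every B-process;
* *distinguishes* if distinct B-processes have samples with distinct laws.

Each property implies the next. We shall see that neither implication can be reversed.

Real numbers will be called *independent* if they are linearly independent over $\mathbb Q$.

**1.3. Existence of a guessing scheme.** Think of an arithmetic progression with difference $\tau$ as the ticks of a *clock* with period $\tau$ and frequency $1/\tau$. The main theorem is the following.

**THEOREM 1.** *If a schedule contains infinitely many infinite arithmetic progressions with independent frequencies, then it reveals.*

The periods may grow as fast as we like, so the schedule may have arbitrarily small upper density.

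The theorem applies to $S=\{\sqrt n\}$, which contains $\sqrt p\,\mathbb N$ for every prime $p$. Ordinary averaging fails badly along this schedule. Bergelson, Boshernitzan and Bourgain [2] showed that the averages diverge for some bounded function. Mondal [10], improving on [6], showed that every aperiodic flow has sets of arbitrarily small measure whose frequencies along $\sqrt n$ have upper limit $1$ and lower limit $0$ almost everywhere.

**1.4. Description of the scheme.** Each clock eventually shows the correct statistics. But we need more and more clocks, and we cannot tell when a new one has become reliable. We therefore make the clocks check one another.

They are arranged in levels. When many clocks of two consecutive levels happen to tick in the same unit interval, we compare what the two levels see. An orthogonality argument shows that these coincidences form a fair spot check, with an error bound that does not depend on the process. We climb through the levels for as long as the checks succeed. The last level reached supplies long, densely observed windows, and to these we apply the scheme of [13].

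**1.5. Finitely many clocks.** Suppose that only finitely many clocks run forever. Adding further readings, however dense, does not make the schedule reveal if they come in finite batches that are arithmetically unrelated.

**THEOREM 2.** *Let $S=K\cup S_1\cup S_2\cup\cdots$ be a schedule, where $K\subset\tau_1\mathbb Z\cup\dots\cup\tau_q\mathbb Z$, $0\le q<\infty$, and each $S_j$ is finite. Suppose that the sum of the $\mathbb Q$-spans of $\{\tau_1,\dots,\tau_q\},S_1,S_2,\dots$ is direct. Then there is a cylinder $C$ such that no sequence of functions of $x|S\cap[0,n]$ converges almost surely to $\Pr(C)$ for every B-process. In particular, $S$ does not reveal.*

The two theorems give an exact criterion for the following class of schedules.

**COROLLARY.** *Let $\tau_1,\tau_2,\dots>0$ be independent, with independent reciprocals. Let each $I_i$ be a finite or infinite interval of positive integers, and suppose that $S=\bigcup_i\tau_iI_i$ is a schedule. Then $S$ reveals if and only if infinitely many of the $I_i$ are infinite.*

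**1.6. Using the entire sample.** Say that $S$ *fills* if for every $\delta>0$ there are arbitrarily long intervals all of whose points are within $\delta$ of $S$.

**THEOREM 3.** *For a schedule $S$ the following are equivalent:* (i) *$S$ fills;* (ii) *some scheme has $\bar d(\Phi_n,X)\to0$ in probability for every B-process $X$;* (iii) *$S$ distinguishes.*

Blackwell [4] proved that no Borel function of a random sequence can always identify its limit in probability. In Section 6 of [13] this appears as a difficulty with nonstationary processes. The next theorem shows that it already occurs in sampling Bernoulli flows.

**THEOREM 4.** *Let the elements of the schedule $S$ be independent, and let $J$ be a $\bar d$-continuous real function on the B-processes. If a Borel function $F$ satisfies $F(x|S)=J(X)$ almost surely for every B-process $X$, then $J$ is constant.*

The divergence of averages along independent times is known (see [1], [10]). Theorem 4 rules out every Borel substitute for averaging, even for $J(X)=\Pr(x_0=1)$. Two clocks remove this obstruction.

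**THEOREM 5.** *If a schedule fills and contains two infinite arithmetic progressions whose periods have irrational ratio, then it determines.*

**1.7. Examples.** The square roots of the squarefree integers are independent [3], and their gaps tend to $0$ [14]. Call this set $S_0$. The theorems give:

| Schedule | Distinguishes | Determines | Reveals |
|---|---|---|---|
| $S_0$ | yes | no | no |
| $S_0\cup\mathbb N\cup\sqrt2\,\mathbb N$ | yes | yes | no |
| $\{\sqrt n:n\ge1\}$ | yes | yes | yes |

For $0<\alpha<1$ the schedule $\{n^\alpha\}$ fills. It reveals when $1/\alpha$ is an integer, by [3] and Theorem 1. For all but countably many $\alpha$ it does not determine, because a nontrivial finite sum $\sum c_nn^\alpha$ has only countably many zeros in $\alpha$.

The logarithms of the primes fill and are independent, so they distinguish but do not determine. The schedule $\{\log n\}$ reveals. Indeed it contains clocks with periods $\log(3\cdot2^k)$, $k\ge0$, and their frequencies are independent because $\log3/\log2$ is transcendental.

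## 2. Infinitely many clocks.

We first record what we need from [13]. Let $\lambda$ be a positive integer and $y$ a measurable path on $[0,\lambda]$. Take the empirical distribution of the blocks $y|[i,i+k]$, $i=0,\dots,\lambda-k$, where $k=k(\lambda)\le\lambda/2+1$ tends to infinity sufficiently slowly. Concatenate such blocks independently, with a uniformly distributed origin, and call the resulting process $\Psi_\lambda(y)$. Theorem 4 of Section 3 in [13] says that for every B-process

$$G_\lambda(\omega):=\bar d\big(\Psi_\lambda(x|[0,\lambda]),X\big)\to0\quad\text{a.s.}\tag{1}$$

Coupling blocks that have the same starting point gives

$$\bar d\big(\Psi_\lambda(y),\Psi_\lambda(y')\big)\le\frac2\lambda\,\big|\{t:y_t\ne y'_t\}\big|.\tag{2}$$

Pass to subprogressions of the given progressions. We may then assume that clock $i$ is a set $c_i+\tau_i\mathbb Z$ with $\tau_i>2$, all of whose nonnegative ticks lie in $S$. The frequencies remain independent.

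Let $s_i(t)$ be the first tick of clock $i$ in $[t,\infty)$. Put $w_i(t)=\tau_i$ if $s_i(t)<t+1$, and $w_i(t)=0$ otherwise, so that $w_i$ has mean $1$. A *formation* is a product

$$W(t)=\prod_{i\in I}w_i(t+j_i),$$

where $I$ is a finite set of clocks and the $j_i$ are integers. We write $M_n[\,\cdot\,]=n^{-1}\int_0^n\cdot\,dt$.

The first lemma says that clocks in formation act like independent uniform sampling times.

**LEMMA 1.** *Let $X$ be any finite-valued process on a mixing flow, with alphabet $A'$. Let $W$ be a formation, let $u_i(t)=s_i(t+j_i)-t-j_i$, and let $\varphi$ be continuous on $([0,1]\times A')^I$. Then almost surely*

$$M_n\Big[W\,\varphi\big((u_i,x_{t+j_i+u_i})_{i\in I}\big)\Big]\to E\,\varphi\big((U_i,x_{j_i+U_i})_{i\in I}\big),$$

*where the $U_i$ are uniform on $[0,1]$ and independent of each other and of $X$.*

PROOF. The flow $(\omega,c)\mapsto(T_t\omega,(c_i-t)_i)$ on $\Omega\times\prod_{i\in I}\mathbb R/\tau_i\mathbb Z$ is ergodic. By the theorems of Birkhoff and Fubini, the assertion holds for almost every choice of the offsets $c_i$. In particular it holds for offsets $c_i+v_i$ with suitable, arbitrarily small $v_i$.

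Compare the integrands for $c$ and $c+v$. Call $t$ exceptional if, for some $i$, a tick is within $|v_i|$ of an endpoint of $t+j_i+[0,1]$, or this interval contains a tick $s$ with $x_s\ne x_{s+v_i}$. By the ergodic theorem for the maps $T_{\tau_i}$, the exceptional times almost surely have upper density at most $\sum_i(4|v_i|+\rho(v_i))$.

At all other times the two formations agree, the symbols agree, and the positions differ by $|v_i|$. The integrands are bounded and $\varphi$ is uniformly continuous, so letting $v\to0$ along a sequence proves the lemma. □

Lemma 1 has no rate. The next estimate is uniform over all flows, and its constant does not depend on the periods.

**LEMMA 2.** *For each $d$ there is a constant $C_d$ with the following property. Let $W,V_1,\dots,V_N$ be formations on pairwise disjoint sets of at most $d$ clocks each, and let $i$ be a clock of $W$ with $j_i=0$. There is an $n_0$ such that for every flow and every measurable $g$ with $|g|\le1$,*

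$$E\sup_{n\ge n_0}\Big|\frac1N\sum_{r=1}^NM_n\big[W(V_r-1)\,g(T_{s_i(t)}\omega)\big]\Big|\le\frac{C_d}{\sqrt N}.$$

PROOF. 1. Let $t_0<t_1<\cdots$ be the nonnegative ticks of clock $i$. Write $T=T_{\tau_i}$ and $\tilde g=g\circ T_{t_0}$. For $V=V_r$ or $V=1$ put

$$b_V(k)=\tau_i^{-1}\int_{t_k-1}^{t_k}WV\,dt.$$

With $m=\lfloor n/\tau_i\rfloor$ we have, uniformly in the flow, $g$ and $\omega$,

$$M_n\big[WV\,g(T_{s_i(t)}\omega)\big]=\frac1m\sum_{k<m}b_V(k)\,\tilde g(T^k\omega)+O(1/n).$$

Let $l$ run over the $e\le2d$ clocks of $WV$ other than $i$, and put $\beta=(\tau_i/\tau_l)_l\in\mathbb T^e$, where $\mathbb T=\mathbb R/\mathbb Z$. Then $b_V(k)=\tilde b_V(k\beta)$ for a continuous function $\tilde b_V$ on $\mathbb T^e$. This function lies between $0$ and $\prod_l\tau_l$, and it vanishes outside a box with sides $2/\tau_l$. The number $1$ and all the ratios $\tau_i/\tau_l$, $l\neq i$, are independent.

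2. We need a maximal inequality. Let $\sigma=2^e/\prod_l\tau_l$ be the volume of the box, and let $\Gamma_m$ be the set of $0\le k<m$ for which $k\beta$ lies in the box. By Weyl's theorem, for $m\ge m_0$,

$$\tfrac12m\sigma\le|\Gamma_m|\le2m\sigma,\qquad|\Gamma_m-\Gamma_m|\le4m\,2^e\sigma\le2^{e+3}|\Gamma_m|.$$

Tempelman's inequality [18] states that for increasing finite sets with $|\Gamma_m-\Gamma_m|\le C|\Gamma_m|$, the maximal function of the averages over $\Gamma_m$ is of weak type $(1,1)$ with constant $C$. By interpolation, its norm on $L^2$ is bounded in terms of $C$ alone.

The average of $|h|\circ T^k$ with weights $b_V(k)/m$ is at most $2^{e+1}$ times its average over $\Gamma_m$. Hence, for all $h\in L^2$,

$$\Big\|\sup_{m\ge m_0}\frac1m\sum_{k<m}b_V(k)\,|h|\circ T^k\Big\|_2\le C'_d\,\|h\|_2.\tag{3}$$

3. Integrating $\tilde b_{V_r}$ over the coordinates that belong to $V_r$ gives $\tilde b_1$. So every character in the Fourier series of $\tilde b_{V_r}-\tilde b_1$ involves a clock of $V_r$. Taking Fejér means, we get trigonometric polynomials

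$$p_r(k)=\sum_{\xi\in\Lambda_r}c_{r,\xi}\,e^{2\pi\sqrt{-1}\,k\xi},\qquad|p_r-(b_{V_r}-b_1)|\le1/N.$$

By the independence noted in step 1, the finite sets $\Lambda_r\subset\mathbb T$ are pairwise disjoint.

Choose disjoint open neighborhoods of the sets $-\Lambda_r$. Let $g_r$ be the spectral projection of $\tilde g$, for the operator $T$, on the $r$th neighborhood. Then $\sum_r\|g_r\|_2^2\le1$.

4. Since $|p_r|\le b_{V_r}+b_1+1$, inequality (3) and the ordinary maximal inequality give

$$\frac1N\sum_r\Big\|\sup_{m\ge m_0}\Big|\frac1m\sum_{k<m}p_r(k)\,g_r\circ T^k\Big|\Big\|_2\le\frac{2C'_d+2}{N}\sum_r\|g_r\|_2\le\frac{2C'_d+2}{\sqrt N}.$$

The spectrum of $\tilde g-g_r$ stays away from $-\Lambda_r$. Summing geometric series, we obtain

$$\Big\|\frac1m\sum_{k<m}p_r(k)\,(\tilde g-g_r)\circ T^k\Big\|_2\le\frac cm,$$

where $c$ does not depend on the flow or on $g$. These bounds are square summable. After increasing $m_0$, the supremum of these averages over $m\ge m_0$ therefore has norm at most $1/N$.

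The approximation in step 3 costs at most $1/N$. So does the error in step 1, once $n_0$ is large. □

**The levels.** For signed measures on $[0,1]\times A$, let $\|\nu\|$ be the supremum of $\int h\,d\nu$ over functions with $|h|\le1$ that are 1-Lipschitz in the first variable. These functions form a totally bounded set in the uniform norm. We can therefore choose $d_L\uparrow\infty$ so that, for every probability measure $\nu$, the empirical measure of $d_L$ independent $\nu$-distributed points has expected distance at most $2^{-L-2}$ from $\nu$. Choose an increasing sequence $N_L$ with

$$C_d/\sqrt{N_L}\le2^{-L}\qquad\text{for }d=(L+2)d_{L+1}.$$

Level $L\ge1$ consists of $N_L$ *teams*. Each team has $L+1$ *squads*, of ranks $0,\dots,L$, and each squad has $d_L$ clocks. No clock is used twice. If $Q_0,\dots,Q_L$ are the squads of a team, put

$$W_{Q_j}(t)=\prod_{j'=0}^L\ \prod_{i\in Q_{j'}}w_i(t+j'-j).$$

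Thus $W_Q(t)>0$ means that the squads of the team tick in consecutive unit intervals, with $Q$ ticking in $[t,t+1)$. Note that $W_{Q_j}(t+j)=W_{Q_0}(t)$.

When $W_Q(t)>0$ we define two more quantities.

* Let $\nu_Q(t)$ be the empirical measure of the points $(s_i(t)-t,\,x_{s_i(t)})$, $i\in Q$.
* Divide $[t,t+1)$ into $d_L$ equal pieces and assign the ticks of $Q$ to them in increasing order. Let $\delta_Q(t)$ be the mean distance from a point of $[t,t+1)$ to the tick assigned to its piece.

By equidistribution, $M_n[W_Q]\to1$ and $M_n[W_Q\delta_Q]\to\bar\delta_L$, where $\bar\delta_L>0$ is the expected value of $\delta_Q$ for independent uniform ticks. By the Glivenko–Cantelli theorem, $\bar\delta_L\to0$.

Choose increasing integers $n_L$ so large that for every squad $Q$ of level $L$ and every $n\ge n_L$,

$$n\ge L^2\sup W_Q,\qquad M_n[W_Q]\ge\tfrac12,\qquad M_n[W_Q\delta_Q]\le2\bar\delta_L.\tag{4}$$

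We also take $n_L$ larger than the $n_0$ of Lemma 2 for each of the finitely many applications of that lemma to formations $W_Q$ of levels $L$ and $L+1$. None of these choices depends on the process.

**The checks.** For $0\le j\le L+1$ put

$$D_{L,j}(n)=\operatorname*{avg}_{Q,Q'}\,M_n\big[W_QW_{Q'}\,\|\nu_Q-\nu_{Q'}\|\big].$$

Here $Q$ runs over the squads of level $L$ and rank $0$, and $Q'$ runs over those of level $L+1$ and rank $j$. This number can be computed from the sample. For $n\ge n_1$, let $L(n)$ be the largest $L$ such that $n_L\le n$ and

$$D_{l,j}(n)\le2^{-l}\qquad\text{for all }l<L\text{ and }j\le l+1.$$

Call a function $g$ *regular* if $g(\omega)=h(\omega,f(\omega))$, where $h$ is bounded and measurable and the functions $t\mapsto h(T_t\omega,a)$ have a common Lipschitz constant. Put

$$g_Q(t)=\frac1{d_L}\sum_{i\in Q}g(T_{s_i(t)}\omega),\qquad\Theta_{L,j}(n)=\operatorname*{avg}_Q\,M_n[W_Q\,g_Q],$$

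the average being over the squads of level $L$ and rank $j$.

**PROPOSITION 3.** *If $X$ is a B-process and $g$ is regular, then almost surely $L(n)\to\infty$ and*

$$\max_{j\le L(n)}\big|\Theta_{L(n),j}(n)-Eg\big|\to0.$$

PROOF. 1. Given $\omega$, the points $(U_i,x_{U_i})$ of Lemma 1 are independent and have a common law. By that lemma and the choice of $d_L$, we have $\lim_nD_{L,j}(n)\le2^{-L-1}$ almost surely. Hence $L(n)\to\infty$.

Applying Lemma 1 to finite-valued uniform approximations of $g$ also gives $\Theta_{L,0}(n)\to Eg$ almost surely, for each fixed $L$.

2. After scaling, we may assume that $|h|\le1$ and that the Lipschitz constant is at most $1$. The number $g_Q(t)$ is the integral of $(u,a)\mapsto h(T_{t+u}\omega,a)$ against $\nu_Q(t)$. Therefore $|g_Q-g_{Q'}|\le\|\nu_Q-\nu_{Q'}\|$ wherever $W_QW_{Q'}>0$. Now use the identity

$$W_{Q'}g_{Q'}-W_Qg_Q=W_QW_{Q'}(g_{Q'}-g_Q)+W_Q(W_{Q'}-1)g_Q-W_{Q'}(W_Q-1)g_{Q'}.$$

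Apply $M_n$ and average over $Q$ and $Q'$ as in the definition of $D_{L,j}$. The first term on the right is bounded by $D_{L,j}(n)$. For the second, fix $Q$ and $i\in Q$, and apply Lemma 2 with the $W_{Q'}$ as the $V_r$. For the third, exchange the roles of $Q$ and $Q'$.

Adding the resulting errors over $j$, we obtain a random variable $\Delta_L\ge0$ with $E\Delta_L\le2(L+2)2^{-L}$ such that

$$|\Theta_{L+1,j}(n)-\Theta_{L,0}(n)|\le D_{L,j}(n)+\Delta_L\qquad(n\ge n_L,\ j\le L+1).$$

In particular, $\sum_L\Delta_L<\infty$ almost surely.

3. If $L_0<L(n)$ and $j\le L(n)$, the definition of $L(n)$ gives

$$|\Theta_{L(n),j}(n)-\Theta_{L_0,0}(n)|\le\sum_{l\ge L_0}(2^{-l}+\Delta_l).$$

Let $n\to\infty$, and then let $L_0\to\infty$. □

PROOF OF THEOREM 1. 1. Put $L=L(n)$. Take a team $R=(Q_0,\dots,Q_L)$ of this level and a time $t\in[0,n]$ with $W_{Q_0}(t)>0$. Define a path $y$ on $[t,t+L+1)$ by giving each piece of length $1/d_L$ the symbol read at the tick assigned to it. For $0\le v<1$ put

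$$Z(R,t,v)=\Psi_L\big(y|[t+v,t+v+L]\big).$$

Let $\mu_n$ be the measure obtained by averaging $n^{-1}W_{Q_0}(t)\,dt\,dv$ over the teams $R$. Its mass is at least $1/2$.

Our guess $\Phi_n$ is a process that minimizes $\int\bar d(Z,\Phi_n)\,d\mu_n$ to within $1/n$. It uses only readings up to time $2n+1$, so we obtain a scheme by announcing it at that time. By the triangle inequality, it suffices to prove that

$$\int\bar d(Z,X)\,d\mu_n\to0\quad\text{a.s.}$$

By (2),

$$\bar d(Z,X)\le G_L(T_{t+v}\omega)+\frac2L\sum_{j=0}^L\big|\{u\in[t+j,t+j+1):y_u\ne x_u\}\big|.\tag{5}$$

2. For measurable $0\le H\le1$ put $H^*=\int_{-1}^1H\circ T_u\,du$. This function is regular, $EH^*=2EH$, and

$$\int_t^{t+1}H(T_u\omega)\,du\le H^*_Q(t)\qquad\text{whenever }W_Q(t)>0.\tag{6}$$

Take $H=\sup_{l\ge L_0}G_l$. By (6) and Proposition 3, the integral of the first term of (5) has upper limit at most $2EH$. By (1), this tends to $0$ as $L_0\to\infty$.

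3. For $\eta>0$ put

$$h(\omega,a)=\frac1\eta\int_0^\eta\mathbf 1\{f(T_u\omega)\ne a\}\,du,\qquad g(\omega)=h(\omega,f(\omega)).$$

Then $g$ is regular, with Lipschitz constant $1/\eta$, and $Eg\le\rho^*(\eta)$. Since $h(\omega,a)+h(\omega,a')\ge1$ for $a\ne a'$, we have

$$\mathbf 1\{y_u\ne x_u\}\le h(T_u\omega,y_u)+g(T_u\omega).$$

In the first term on the right, move $u$ to its assigned tick. For the second, use (6). It follows that the $j$th summand in (5) is at most

$$\big(g_{Q_j}+\eta^{-1}\delta_{Q_j}+g^*_{Q_j}\big)(t+j).$$

Integrate against $\mu_n$ and substitute $t$ for $t+j$. By (4), the end effects are $O(1/L)$ for fixed $\eta$, and the contribution of $\delta_{Q_j}$ tends to $0$, uniformly in $j$. By Proposition 3, the integral of the second term of (5) has upper limit at most $2(Eg+Eg^*)\le6\rho^*(\eta)$. Let $\eta\to0$ along a sequence. □

## 3. Can one distinguish two processes?

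We begin with a pair of processes that will also be used in Section 5. Fix $b>0$ and an integer $r\ge2$, and take a Poisson process of intensity $1$. If a point $u$ is followed by a gap longer than $rb$, call $[u,u+rb)$ a *cell*, and divide it into $r$ *slots* of length $b$.

Both processes vanish outside the cells and are constant on each slot. In $Y^*$ the slots carry independent fair bits. In $X^*$ each cell independently carries a word chosen uniformly from the words of even parity. Both are B-processes.

They are distinct. Indeed $Y^*$ has runs of 1's of length $b$ with only 0's for a distance $rb$ on either side, and $X^*$ has none. On the other hand, any $r-1$ bits of a cell of $X^*$ are independent and fair. Also, adding an independent fair bit mod 2 to one slot of each cell turns $X^*$ into $Y^*$, provided the slots are chosen independently of the bits.

PROOF OF THEOREM 3. Suppose that $S$ fills. Choose intervals $I_k\subset[0,\infty)$, of integer lengths $\lambda_k\to\infty$, all of whose points are within $1/k$ of $S$. Let $y_t$ be the symbol at the point of $S$ nearest to $t$. Let $e_k$ be the fraction of $I_k$ on which $y\ne x$. Then

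$$Ee_k\le\rho^*(1/k).\tag{7}$$

By (1), (2) and stationarity,

$$E\,\bar d\big(\Psi_{\lambda_k}(y|I_k),X\big)\le EG_{\lambda_k}+2\rho^*(1/k)\to0.$$

This gives (ii). Clearly (ii) implies (iii).

Suppose that $S$ does not fill. There are then $b$ and $r$ such that every interval of length $rb$ contains a point at distance greater than $b$ from $S$. So every cell has a slot that misses $S$. Conditionally on the cells, the samples of $X^*$ and $Y^*$ have the same law, and (iii) fails. □

PROOF OF THEOREM 5. 1. Lemma 1 needs only the independence of the frequencies that occur in the formation, so it applies to our two clocks. Take $j_1=j_2=0$ and $\varphi=\kappa(u_1-u_2)\mathbf 1\{a_1\ne a_2\}$, with $\kappa$ continuous. We see that $E[\kappa(U_1-U_2)\rho(U_1-U_2)]$ is almost surely equal to a fixed Borel function of the sample.

Let $\kappa$ concentrate at a rational $t\in(-1,1)$. Since $\rho$ is continuous, we recover $\rho(t)$. Hence we recover all the numbers $\rho^*(1/k)$, $k\ge2$, as Borel functions of the sample.

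2. Choose the intervals $I_k$ above so that $\lambda_k$ exceeds the right endpoints of all the earlier intervals. Then $|\bigcup_{l<k}(I_k-I_l)|\le2|I_k|$, so the $I_k$ form a tempered Følner sequence. By [7], averages of integrable functions over $I_k$ converge almost surely to their means. In particular, the frequency of a cylinder $C$ in $x|I_k$ tends to $\Pr(C)$.

Put $k_0=1$, and let $k_m$ be the least $k>k_{m-1}$ with $\rho^*(1/k)\le2^{-m}$. This sequence depends only on $X$, and by step 1 it is almost surely given by a Borel function of the sample. By (7), $e_{k_m}\to0$ almost surely. We may therefore take $F_C$ to be the upper limit of the frequency of $C$ in $y|I_{k_m}$. □

## 4. Independent times.

Both counterexamples use rapid oscillations whose values on a finite part of $S$ are prescribed. We use Kronecker's theorem in the following form. If $\chi$ is a homomorphism from a subgroup of $\mathbb R$ to $\mathbb T$, then on any finite set $\chi$ can be approximated arbitrarily well by a map $s\mapsto\theta s$ with $\theta\in\mathbb R$.

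A rotation is not Bernoulli, so we restart it from time to time. Take a Poisson process of small intensity with independent uniform marks in a torus. Put $z_t=\zeta+\theta(t-u)$, where $u$ is the last Poisson point not after $t$ and $\zeta$ is its mark. We call this a *rotor* of frequency $\theta$. It is defined on a Bernoulli flow, and $z_0$ is uniform and independent of the Poisson points. For any given $n$, a small enough intensity makes $z_t=z_0+\theta t$ on $[0,n]$ with probability as close to $1$ as we wish.

The proof of the next proposition combines a category argument of the kind that gives Blackwell's theorem [4] with the use of Kronecker's theorem familiar from sweeping out ([1], [10]).

**PROPOSITION 4.** *Let the elements of $S$ be independent, let $G\subset A^S$ be residual, and let $C_0\subset A^S$ be a nonempty cylinder. For every B-process $X$ and every $\varepsilon>0$ there is a B-process $X'$ with $\bar d(X,X')\le\varepsilon$ whose sample lies in $G$ almost surely and in $C_0$ with positive probability.*

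PROOF. 1. We first describe a single modification. Suppose we are given $N\ge|A|$, disjoint finite sets $F_1,\dots,F_N\subset S$, words $\mathbf w_j\in A^{F_j}$, and $\delta>0$. Choose $\theta$ so that $\theta s$ is very close mod 1 to $(\mathbf w_j(s)-j)/N$ for all $j$ and $s\in F_j$.

Take an independent rotor in $\mathbb T$ of frequency $\theta$. Overwrite $x_t$ by the symbol $a\in A$ whenever $z_t\in[a/N,(a+1)/N)$. This changes $x_0$ with probability at most $|A|/N$.

Suppose that $z_0$ lies in $[j/N,(j+1)/N)$ mod 1, not too near its ends, and that no restart occurs before the last of the given times. Then the new sample shows $\mathbf w_j$ on $F_j$. These $N$ events are disjoint, and each can be given probability at least $(1-\delta)/N$.

2. Let $O\subset A^S$ be open and dense, and let $H\subset S$ be finite. There is a word, on a finite set disjoint from $H$, whose cylinder lies in $O$. To find it, run through the finitely many words on $H$ and extend the word outside $H$ for each of them in turn.

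So for any $N$ we can choose the $F_j$ and $\mathbf w_j$ in step 1 with all $N$ cylinders inside $O$. Thus an arbitrarily small modification puts the sample, with probability at least $1-\delta$, in a subset of $O$ that depends on finitely many coordinates.

3. Let $G\supset\bigcap_{k\ge1}O_k$, with $O_k$ open, dense and decreasing. First use step 1 to make a change of probability at most $\varepsilon/2$, after which $C_0$ has probability $p>0$.

At stage $k\ge1$, use step 2 to give probability at least $1-2^{-k}$ to a set $C_k\subset O_k$ that depends on finitely many coordinates. Make the probability of a change at this stage at most $\varepsilon2^{-k-1}$. Make it also so small that the coordinates involved in $C_0,\dots,C_{k-1}$ are all unchanged, except with probability $p2^{-k-1}$.

The defining functions converge almost everywhere on the product of all the flows used. Their limit defines a B-process $X'$ within $\varepsilon$ of $X$. Its sample lies in $C_0$ with probability at least $p/2$, and in $O_k$ with probability at least $1-2^{1-k}$. Since the $O_k$ decrease, it lies in $G$ almost surely. □

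PROOF OF THEOREM 4. Let $\gamma>0$. By Baire's theorem there is a closed interval $I$ of length $\gamma$ such that $F^{-1}(I)$ is not meager. Being Borel, this set is residual in some cylinder $C_0$.

Apply Proposition 4 with $G=F^{-1}(I)\cup(A^S\setminus C_0)$. Every B-process $X$ is then a $\bar d$-limit of B-processes $X'$ for which $F(x'|S)\in I$ with positive probability. For these, $J(X')\in I$. By continuity all the values of $J$ lie in $I$, and $\gamma$ was arbitrary. □

## 5. Finitely many clocks.

We can no longer prescribe arbitrary words, since the clocks eventually read correctly and the sets $S_j$ may contain long progressions. Instead we hide the parity of the cells of $X^*$ for a long time, by altering slots that the clocks miss. The device of having exactly one out of many coordinates in a special position is adapted from Rudin's counterexample for Riemann sums [15].

PROOF OF THEOREM 2. 1. We may assume that $q\ge1$ and that all $\tau_l>0$. If $q=0$, adjoin a number $\tau_1$ outside the span of $S$. We call the sets $S_j$ *batches*.

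Form $X^*$ and $Y^*$ with $r=2q+1$ and $(r+1)b<\min_l\tau_l$. Choose a cylinder $C$, involving $k$ times, whose probabilities under these two processes differ by $4\gamma>0$. Write $p(X)$ for the probability of $C$ under $X$. Suppose that functions $\varphi_n$ of $x|S\cap[0,n]$ converge almost surely to $p(X)$ for every B-process. From now on all processes are 0–1 valued, and they are added mod 2.

Take an independent Poisson process of small constant intensity on $\mathbb R\times(0,1)$. Let $e^0_t$ be the parity of the number of its points $(u,\ell)$ with $u\le t<u+\ell$. For each $s\in S$, the intervals that cover $s$ and no other point of $S$ contribute an independent nondegenerate bit to $e^0_s$. Consequently, if a B-process has $e^0$ as an independent summand, $\varphi_n$ converges almost surely to the correct value on *every finite modification* of its sample.

We shall construct

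$$X=X^*+e^0+e^1+e^2+\cdots.$$

For $i\ge1$, the process $e^i$ will depend only on the positions of the cells and on fresh randomness, and it will satisfy $\Pr(e^i_0=1)\le\varepsilon_i$. The number $\varepsilon_i\le1/20$ may be prescribed after the earlier stages are complete. Steps 2–5 describe stage $i$. Write $\varepsilon=\varepsilon_i$ and $X^{i-1}=X^*+e^0+\dots+e^{i-1}$.

2. Give each cell a fresh fair coin. Let $Y$ be the B-process obtained from $X^{i-1}$ by adding this coin throughout the first slot of the cell.

For $z\in\mathbb T^q$, call $t$ an *apparent tick* if $z_l+t/\tau_l\in\mathbb Z$ for some $l$. For each $l$, at most one such tick is within $b/2$ of a given cell, and it is at distance less than $b/2$ from at most two slots. Since $r=2q+1$, some slot is at distance at least $b/2$ from all apparent ticks. Call the first such slot the one *selected* by $z$.

Let $Y^z$ be obtained from $X^{i-1}$ by adding each cell's coin on its selected slot. By the observation at the start of Section 3, $Y^z$ has the same finite-dimensional distributions as $Y$, for every $z$.

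Put $a=b/(4\max_l\tau_l)$ and $\Lambda=[0,a)\subset\mathbb T$. If $z\in\Lambda^q$, a point $s$ of a selected slot is at distance at least $b/4$ from every $\tau_l\mathbb Z$. Hence

$$s\notin K\qquad\text{and}\qquad(\Lambda+s/\tau_1)\cap\Lambda=\varnothing.\tag{8}$$

3. Choose $N$ so large that $\beta=(1-a)^N\le\varepsilon/2$ and $Na^{q+1}\varepsilon\ge10$. Put $M=\lfloor\varepsilon/\beta\rfloor$, so that $\varepsilon/2\le M\beta\le\varepsilon$. There will be $MN$ *trials* $(m,j)$, with $1\le m\le M$ and $1\le j\le N$. We set them up one after another.

For the current trial, choose $n\ge i$ beyond all the batches allotted to earlier trials. By step 1 we can choose $n'>n$ so that the following event has probability at least $1-1/(100MN)$:

$$|\varphi_{n'}-p(Y)|\le\gamma\ \text{ on every 0–1 word that agrees with }Y\text{ on }S\cap(n,n'].\tag{9}$$

Allot to this trial all the batches not yet allotted that meet $(0,n']$. There are finitely many of them. Every point of $S\cap(n,n']$ lies in $K$ or in one of them.

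By the direct sum hypothesis, there is a homomorphism $\chi_{m,j}$ into $\mathbb T$ that equals $s/\tau_1$ on the batches of this trial and vanishes on $K$ and on all other batches. Let $n_*$ be the largest of the numbers $n'$.

4. Take independent rotors $z^1,\dots,z^M$ in $\mathbb T^q$, each of frequency $(1/\tau_l)_l$. Take further independent rotors $y^{m,j}$ in $\mathbb T$, whose frequencies approximate $\chi_{m,j}$ on $S\cap[0,n_*]$ in the sense of Kronecker's theorem.

Say that $m$ *fires* at time $t$ if both of the following hold:

* $t$ lies in a slot selected by $z^m_t-(t/\tau_l)_l$;
* $y^{m,j}_t\notin\Lambda$ for all $j\le N$.

The apparent ticks used here are the times $v$ with $z^m_{t,l}+(v-t)/\tau_l\in\mathbb Z$, so the rule is stationary. Let $e^i_t$ be the coin of the cell containing $t$ if some $m$ fires at $t$, and let it be $0$ otherwise. Then $\Pr(e^i_0=1)\le M\beta\le\varepsilon$.

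5. Consider the following four events.

(a) No rotor restarts in $[0,n_*]$. Moreover, for every trial and every $s\in S\cap[0,n_*]$, we have $y^{m,j}_s\in\Lambda$ if and only if $y^{m,j}_0+\chi_{m,j}(s)\in\Lambda$.

(b) For every $m$, some $y^{m,j}_0$ lies in $\Lambda$.

(c) For some trial $(m,j)$, we have $z^m_0\in\Lambda^q$, and $j$ is the only index with $y^{m,j}_0\in\Lambda$.

(d) For every trial $(m,j)$, the event (9) holds with the sample of $Y^{z^m_0}$ in place of that of $Y$.

With good approximations and small restart intensities, (a) has probability at least $0.99$. Event (b) has probability at least $1-\varepsilon$, and (d) has probability at least $0.99$. Event (c) fails with probability at most

$$\exp(-Ma^qNa\beta)\le e^{-5}.$$

So all four occur with probability at least $0.9$.

Suppose that they do. Take the trial $(m,j)$ given by (c), with its numbers $n$ and $n'$, and let $s\in S\cap(n,n']$. The homomorphisms of all the other trials vanish at $s$. By (a) and (b), no $m'\ne m$ fires at $s$.

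If $s$ is not in a slot selected by $z^m_0$, then $m$ does not fire either. If $s$ is in such a slot, then $\chi_{m,j}(s)=s/\tau_1$ and $y^{m,j}_s\notin\Lambda$, by (8). The other $y^{m,j'}_s$ remain outside $\Lambda$, so $m$ fires.

Therefore $X^i=X^{i-1}+e^i$ agrees with $Y^{z^m_0}$ on $S\cap(n,n']$. By (d), with probability at least $0.9$ the sample of $X^i$ satisfies

$$|\varphi_{n'}-p(Y)|\le\gamma\qquad\text{for some }n'\in[i,n_*].\tag{10}$$

6. Choose the noise $e^0$ and the numbers $\varepsilon_i$ so that $\sum_{i\ge0}\Pr(e^i_0=1)\le\gamma/k$. Let the $\varepsilon_i$ also decrease so quickly that, for each $i$, the later stages change the sample up to the time $n_*$ of stage $i$ with total probability at most $0.4$.

The limit $X$ is defined on a countable product of marked Poisson flows, so it is a B-process. We have $|p(X)-p(X^*)|\le\gamma$, and at every stage $|p(Y)-p(Y^*)|\le\gamma$. By (10), the sample of $X$ satisfies

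$$\Pr\Big(\sup_{n\ge i}|\varphi_n-p(X)|\ge\gamma\Big)\ge\frac12\qquad\text{for every }i.$$

This contradicts almost sure convergence. □

## 6. Concluding remarks.

1. The negative results depend on admitting all B-processes, however rough their paths. Suppose that $\rho(t)=O(|t|)$, as happens when the mean number of jumps per unit time is finite. Then the fixed subsequence $k_m=2^m$ works in the proof of Theorem 5. For such processes, every schedule that fills gives almost surely convergent guesses for all cylinder probabilities.

2. The proof of Theorem 4 applies to every $F$ with the Baire property. Some restriction on $F$ is needed. Under the continuum hypothesis, Mokobodzki constructed a universally measurable functional on bounded sequences that almost surely returns the limit of any uniformly bounded random sequence converging in probability [9]. Combined with Theorem 3, it gives universally measurable functions $F_C$ for every schedule that fills.

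3. We have not characterized all the schedules that reveal. In particular, we do not know whether $\{n^{2/3}\}$ does. Nor do we know whether one clock suffices in Theorem 5, for example whether $S_0\cup\mathbb N$ determines.

## REFERENCES

[1] AKCOGLU, M., BELLOW, A., JONES, R. L., LOSERT, V., REINHOLD-LARSSON, K. and WIERDL, M. (1996). The strong sweeping out property for lacunary sequences, Riemann sums, convolution powers, and related matters. *Ergodic Theory Dynam. Systems* **16** 207–253.

[2] BERGELSON, V., BOSHERNITZAN, M. and BOURGAIN, J. (1994). Some results on non-linear recurrence. *J. Analyse Math.* **62** 29–46.

[3] BESICOVITCH, A. S. (1940). On the linear independence of fractional powers of integers. *J. London Math. Soc.* **15** 3–6.

[4] BLACKWELL, D. (1980). There are no Borel SPLIFs. *Ann. Probab.* **8** 1189–1190.

[5] GUTMAN, Y. and HOCHMAN, M. (2008). On processes which cannot be distinguished by finite observation. *Israel J. Math.* **164** 265–284.

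[6] JONES, R. L. and WIERDL, M. (1994). Convergence and divergence of ergodic averages. *Ergodic Theory Dynam. Systems* **14** 515–535.

[7] LINDENSTRAUSS, E. (2001). Pointwise theorems for amenable groups. *Invent. Math.* **146** 259–295.

[8] MASRY, E. (1978). Alias-free sampling: An alternative conceptualization and its applications. *IEEE Trans. Inform. Theory* **24** 317–324.

[9] MEYER, P.-A. (1973). Limites médiales, d'après Mokobodzki. *Séminaire de Probabilités VII. Lecture Notes in Math.* **321** 198–204. Springer, Berlin.

[10] MONDAL, S. (2022). Grid method for divergence of averages. arXiv:2207.09032.

[11] ORNSTEIN, D. S. (1974). *Ergodic Theory, Randomness and Dynamical Systems.* Yale Univ. Press, New Haven, Conn.

[12] ORNSTEIN, D. S. and SHIELDS, P. C. (1994). The $\bar d$-recognition of processes. *Adv. Math.* **104** 182–224.

[13] ORNSTEIN, D. S. and WEISS, B. (1990). How sampling reveals a process. *Ann. Probab.* **18** 905–930.

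[14] ROTH, K. F. (1951). On the gaps between squarefree numbers. *J. London Math. Soc.* **26** 263–268.

[15] RUDIN, W. (1964). An arithmetic property of Riemann sums. *Proc. Amer. Math. Soc.* **15** 321–324.

[16] RYABKO, D. (2010). Discrimination between B-processes is impossible. *J. Theoret. Probab.* **23** 565–575.

[17] SHAPIRO, H. S. and SILVERMAN, R. A. (1960). Alias-free sampling of random noise. *J. Soc. Indust. Appl. Math.* **8** 225–248.

[18] TEMPELMAN, A. (1992). *Ergodic Theorems for Group Actions.* Kluwer, Dordrecht.
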